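# Supports Determine Empirical Equivalence in Finite Extensive Forms without Absent-Mindedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two game forms are empirically equivalent when their behavior strategy profiles generate the same distributions over outcomes. We study finite forms without absent-mindedness in which all moves, Nature's included, are recorded and strategies are unrestricted. Two such forms are equivalent if and only if their distributions have the same supports. If they are not equivalent, one of them generates a distribution at total variation distance at least $2^{-n}/7$ from everything the other generates, where $n$ is the length of the shorter tree. When each player moves once, in a fixed order and with a fixed action set, the relevant parameter is a *width* $w$, which equals one for many familiar information structures. The smallest separation in relative entropy between inequivalent forms of width at most $w$ is exactly $2^{1-w}$ bits. On the order of $2^w$ independent plays of a suitably chosen profile suffice to tell two such forms apart, and in the worst case that many are needed. The one-sided relation of empirical compatibility behaves differently. Supports do not determine it, and its smallest total variation gap at length $n$ is of order $4^{-n}$, even at width one.

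KEYWORDS: information structure, empirical equivalence, support, staged tree, sample complexity

## 1 Introduction

An analyst can often record what players did without knowing what they saw. Penalva and Ryall (2008; henceforth PR) ask how much of the information structure such records reveal. They call two game forms *empirically equivalent* if they generate the same outcome distributions. For forms of semi-perfect information, they decide equivalence by comparing the edges and converging arrows of a graph, the influence opportunity diagram (IOD). They leave open both the general case and the construction of an empirical test.

Exact criteria for equivalence have since appeared in statistics. These say when two sets of distributions differ. They do not say by how much, or whether a sample of reasonable size could show the difference. This paper answers those questions.

Our first result is that *equivalence depends only on which sets of outcomes can be the support of play*. It holds for all finite extensive forms without absent-mindedness. Players may move repeatedly, and both the order of moves and the available actions may depend on history. The result comes with a gap. If one form has length at most $n$, then any other form on the same outcomes, however large, is either equivalent to it or at Hausdorff distance at least $2^{-n}/7$ from it in total variation. This is best possible up to a factor of 14.

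Our second result gives an exact constant in PR's setting, where each player moves once in a fixed order. Say that a form has width at most $w$ if each information set can be traversed by changing at most $w$ past actions at a time. If two such forms are inequivalent, then one of them produces, with at most $w$ fair coins, a pattern of outcomes that the other cannot produce. The resulting separation is at least $2^{1-w}$ bits, whatever the numbers of players and actions, and this value is attained. At width one the result contains PR's semi-perfect criterion.

Our third result shows that it matters that either form may supply the evidence. If a prescribed form must supply it, supports no longer suffice and the smallest gap falls to order $4^{-n}$.

Like PR, we make no assumptions about payoffs or equilibrium, and we treat Nature as a player whose moves are recorded and whose strategy is free. Our sample bounds concern independent plays of a suitably chosen profile. No such bound can hold for all profiles, since every form can generate any single outcome with certainty.

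Section 2 reviews earlier work and Section 3 gives two examples. Section 4 sets out the model. Sections 5 and 6 introduce our main tool, the rank of an event. Section 7 states the main results, Section 8 discusses their limits, and Section 9 concludes. Proofs are in Appendix B.

## 2 Related literature

The forms studied here are known in statistics as square-free staged trees (Smith and Anderson, 2008). Görgen and Smith (2018) describe their equivalence classes through operations called swaps and resizes. The closest result to ours is due to Duarte, Marigliano and Sturmfels (2021, Corollary 16): two staged trees are equivalent exactly when their maximum likelihood estimators have the same minimal Horn pair. The second half of the proof of our Lemma 3 is their argument. What we add is that this algebraic invariant can be recovered from supports, and that a difference in it has a guaranteed statistical size.

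Graphical criteria extending that of Verma and Pearl (1990) are given by Pensar et al. (2015) for labeled directed acyclic graphs and by Duarte and Solus (2021) for CStrees. Both classes consist of forms of width one. In proving Proposition 2 we move one player to the end of the game by successive interchanges. That idea is not new. It is a version of the covered edge reversal of Chickering (1995) and of the swap, and it resembles the interchange of moves in Thompson (1952) and Battigalli et al. (2020). Our contribution there is to show that every obstruction to an interchange can be exhibited with $w$ coins.

Supports are used to prove inequivalence of causal structures with latent variables by Fraser (2020), Khanna et al. (2023) and Ansanelli et al. (2025). Logically, our refuting events resemble those in Hardy's (1993) paradox. Supports do not determine a statistical model in general: for an exponential family they depend only on an oriented matroid (Rauh et al., 2011). Finally, work on testing Bayesian networks, such as Canonne et al. (2017), takes the distance between hypotheses as a parameter. Here we derive that distance from structure.

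## 3 Examples and intuition

### 3.1 The IOD can reject an equivalent form

Four players each choose 0 or 1. Player 1 moves first and is seen by everyone. In $\Gamma$, players 2 and 3 then move simultaneously. Player 4 moves last, seeing player 2 if $a_1=0$ and player 3 if $a_1=1$. In $\Gamma'$, player 4 moves second, and players 2 and 3 follow simultaneously. Player 2 sees player 4 only if $a_1=0$, and player 3 sees player 4 only if $a_1=1$.

Both forms generate exactly the distributions in which $a_3$ is independent of $(a_2,a_4)$ given $a_1=0$, and $a_2$ is independent of $(a_3,a_4)$ given $a_1=1$. So they are empirically equivalent, and therefore independence equivalent in PR's sense. Yet the IOD of $\Gamma$ contains $2\to4\leftarrow3$ with 2 and 3 unlinked, while the IOD of $\Gamma'$ has no such configuration.

Hence the "only if" half of PR's Proposition 5 fails outside the semi-perfect class. Its proof needs a distribution with exactly the independencies of the IOD, and here none is generated. The mechanism is the context-specific equivalence studied by Pensar et al. (2015).

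### 3.2 A difference that is hard to see

Let $w$ players simultaneously choose 0 or 1, after which a final player chooses 0 or 1. In $\Gamma_w$ the final player sees everything. In $\Gamma'_w$ she sees everything, except that she cannot tell $0\cdots0$ from $1\cdots1$.

To expose the difference, let the first $w$ players toss fair coins, and let her act differently at those two histories. Each occurs with probability $2^{-w}$, and no strategy profile makes both more likely. We will show that no pair of inequivalent forms of width at most $w$ is closer in relative entropy than this one.

## 4 The framework

### 4.1 Game form

Fix a finite set $Z$ of outcomes. A *form* on $Z$ is a finite rooted tree whose terminal nodes are labeled bijectively by $Z$, together with a partition of the other nodes into information sets. The edges leaving each node of an information set $X$ are labeled bijectively by an action set $A_X$. We assume *no absent-mindedness*: no path meets an information set twice. Who owns an information set is irrelevant to what follows. The *length* of a form is the largest number of moves on a path.

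We identify a node $x$ with the set of outcomes below it, and write $xa$ for its successor after action $a$. The nodes of $X$ are then disjoint events. We also write $X$ for their union, and we put $X_a=\bigcup_{x\in X}xa$. Forms are always compared on the same set $Z$.

### 4.2 Strategies and empirical distributions

A *behavior profile* $\theta$ assigns to each $X$ a distribution $\theta_X$ on $A_X$. It induces the *empirical distribution* $\mu_\theta$, which gives each outcome the product of the probabilities along its path. Let $\mathcal M(\Gamma)$ be the set of these distributions. A *support of* $\Gamma$ is the support of some member of $\mathcal M(\Gamma)$.

Following PR, we write $\Gamma\preceq\Gamma'$ (*empirical compatibility*) if $\mathcal M(\Gamma)\subseteq\mathcal M(\Gamma')$, and $\Gamma\sim\Gamma'$ (*empirical equivalence*) if the two sets are equal.

Let $\|\mu-\nu\|=\max_E|\mu(E)-\nu(E)|$, and let $D(\mu\|\nu)$ be relative entropy in bits. Let $\Delta(\Gamma,\Gamma')$ be the Hausdorff distance between $\mathcal M(\Gamma)$ and $\mathcal M(\Gamma')$ under $\|\cdot\|$. A test based on $T$ independent plays *separates $\mu$ from $\Gamma'$ with error $\alpha$* if it rejects with probability at least $1-\alpha$ under $\mu$, and with probability at most $\alpha$ under every $\nu\in\mathcal M(\Gamma')$.

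### 4.3 Ordered forms

A form is *ordered* if $Z=\prod_kA_k$ and each player $k$ chooses once from $A_k$, in an order that does not depend on play. This is PR's class. Different forms may use different orders. A player is *active* if $|A_k|\ge2$.

**Definition 1** *Let $w\ge1$. An ordered form has* width at most $w$ *if any two histories in an information set of an active player are joined by a chain of histories in that set, consecutive members of which differ in at most $w$ coordinates.*

A form with at most $w+1$ active players has width at most $w$. Width is usually far smaller than the number of players. It is one if each player sees the actions of a fixed set of predecessors, or the result of a majority vote, or the highest of several bids from a common grid. It is at most two if each player sees the total of earlier quantities chosen from integer intervals.

## 5 The rank of an event

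For $U\subseteq Z$, let $A_X(U)=\{a\in A_X: X_a\cap U\neq\emptyset\}$ be the set of actions that outcomes in $U$ take at $X$.

**Definition 2** *The* rank *of $U$ in $\Gamma$ is*
$$\rho(U)=\sum_{X:\;X\cap U\ne\emptyset}\big(|A_X(U)|-1\big).$$

Rank measures how much randomization is needed to make every outcome in $U$ possible. Each term of the sum is nondecreasing in $U$. Say that two outcomes *conflict at* $X$ if both pass through $X$ and take different actions there. Then $\rho(\{z,z'\})$ counts the conflicts of $z$ and $z'$. Distinct outcomes conflict where their paths part, so a nonempty set has rank zero only if it is a singleton. We write $\rho'$ for rank in $\Gamma'$.

For example, in Section 3.2 take $z=(0\cdots0,0)$ and $z'=(1\cdots1,1)$. They have $w$ conflicts in $\Gamma_w$ and $w+1$ conflicts in $\Gamma_w'$.

## 6 Empirical distributions and rank

We begin with the standard description of $\mathcal M(\Gamma)$ by equations.

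**Lemma 1** *A distribution $\nu$ lies in $\mathcal M(\Gamma)$ if and only if, for all nodes $x,x'$ in a common information set and all actions $a,a'$ there,*
$$\nu(xa)\,\nu(x'a')=\nu(xa')\,\nu(x'a).\tag{1}$$

The next lemma shows that rank can be read from the inclusions among supports.

**Lemma 2** *In any form:*

*(i) A nonempty set $S$ is a support if and only if $xa$ meets $S$ whenever $x\in X$ meets $S$ and $a\in A_X(S)$. If $S=\operatorname{supp}\mu_\theta$ and $X$ meets $S$, then $A_X(S)=\operatorname{supp}\theta_X$.*

*(ii) If $R\subsetneq S$ are supports, then $\rho(R)<\rho(S)$.*

*(iii) Every support of rank $k>0$ contains a support of rank $k-1$.*

*(iv) If $S$ is a support and $\emptyset\ne U\subseteq S$, then some support $R$ satisfies $U\subseteq R\subseteq S$ and $\rho(R)=\rho(U)$.*

Rank, in turn, fixes all the distributions that a form generates.

**Lemma 3** *If $\rho=\rho'$, then $\Gamma\sim\Gamma'$.*

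The last lemma is the main quantitative step. A difference in supports means that (1) can be violated with a zero on its right-hand side. That alone gives a weak bound, because the other factor on that side may be large. The lemma shows that in a violation of least rank all four probabilities can be taken on the same scale or zero.

**Lemma 4** *Suppose that $\Gamma$ and $\Gamma'$ have different supports, and let $n$ be the smaller of their lengths. After possibly exchanging the two forms, there are $\mu\in\mathcal M(\Gamma)$, distinct nodes $x,x'$ in one information set of $\Gamma'$, actions $a\ne a'$, and $p\ge2^{-n}$ such that*
$$\mu(xa)=\mu(x'a')=p,\qquad \mu(x'a)=0,\qquad \mu(xa')\le6p.\tag{2}$$

## 7 Refutation of game form hypotheses

### 7.1 Arbitrary forms

**Proposition 1** *Let $\Gamma$ and $\Gamma'$ be finite forms on $Z$ without absent-mindedness, and let $n$ be the smaller of their lengths. The following are equivalent:*

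*(a) $\Gamma\sim\Gamma'$;*

*(b) $\Gamma$ and $\Gamma'$ have the same supports;*

*(c) $\Delta(\Gamma,\Gamma')<2^{-n}/7$.*

*If they fail, then one form generates a distribution that $T$ plays separate from the other form with error $3\exp(-2^{-n}T/384)$.*

The bounds do not involve the number of outcomes, the number of information sets, or the length of the longer form.

### 7.2 Ordered forms

Call a distribution on $\prod_kA_k$ a *$w$-coin distribution* if it has the following shape. At most $w$ players choose independently, each uniformly between two actions. At most two further players take actions that are two-valued functions of those choices. All other actions are constant.

**Proposition 2** *Let $\Gamma$ and $\Gamma'$ be inequivalent ordered forms of width at most $w$. After possibly exchanging them, there are a $w$-coin distribution $\mu\in\mathcal M(\Gamma)$ and disjoint events $E,F,Q$ such that*
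$$\mu(Q)=0,\qquad\mu(E)\ge2^{-w},\qquad\mu(F)\ge2^{-w},\tag{3}$$
*while every $\nu\in\mathcal M(\Gamma')$ satisfies*
$$\nu(Q)\ge2\sqrt{\nu(E)\,\nu(F)}.\tag{4}$$
*Consequently $D(\mu\|\nu)\ge2^{1-w}$ for all $\nu\in\mathcal M(\Gamma')$, and $T$ plays separate $\mu$ from $\Gamma'$ with error $2\exp(-2^{-w}T/8)$.*

The test rejects $\Gamma'$ if $Q$ never occurs while $E$ and $F$ each occur at least $2^{-w-1}T$ times. At width one, the proposition gives a criterion that can be checked by inspection.

**Corollary 1** *Two ordered forms of width one are empirically equivalent if and only if, among pairs of action profiles that differ in two or three coordinates, the same pairs have exactly one conflict in both forms.*

Suppose that each player sees exactly the actions of her parents in the IOD. This is the semi-perfect case as PR use it. Two profiles that differ on a set $B$ of players then conflict once for each member of $B$ with no parent in $B$. If $|B|=2$, a single conflict means that the two players are linked. If $|B|=3$, it means that they are connected and do not form a converging pair with unlinked tails. So Corollary 1 reduces to PR's test in that case, and it remains correct in Section 3.1, where their test does not.

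The example of Section 3.2 shows that our bounds are tight.

**Proposition 3** *The forms $\Gamma_w$ and $\Gamma'_w$ are inequivalent, have length $w+1$ and width at most $w$, and satisfy $\Gamma'_w\preceq\Gamma_w$. For every $\mu\in\mathcal M(\Gamma_w)$,*
$$\min_{\nu\in\mathcal M(\Gamma_w')}\|\mu-\nu\|\le2^{-w},\qquad\min_{\nu\in\mathcal M(\Gamma_w')}D(\mu\|\nu)\le2^{1-w}.$$
*Separating any such $\mu$ from $\Gamma'_w$ with error $\alpha$ requires $T\ge2^{w-1}\log_2(1/(2\alpha))$.*

Thus $2^{1-w}$ in Proposition 2 is exact, and the threshold in Proposition 1(c) cannot be raised above $2^{1-n}$. For $\alpha\le1/4$, the worst-case number of plays is of order $2^w\log(1/\alpha)$ for ordered forms of width at most $w$. It is of order $2^n\log(1/\alpha)$ for arbitrary forms of length $n\ge2$.

### 7.3 Empirical compatibility

Propositions 1 and 2 leave open which form supplies the evidence. This cannot be avoided, even when neither form is compatible to the other.

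**Proposition 4** *(i) If $\Gamma$ has length $n$ and $\Gamma\not\preceq\Gamma'$, then some $\mu\in\mathcal M(\Gamma)$ satisfies $\|\mu-\nu\|\ge4^{-n}$ for all $\nu\in\mathcal M(\Gamma')$.*

*(ii) For every $n\ge6$ there are ordered forms of width one with $n$ binary players, neither compatible to the other, with the following property. For every $\mu\in\mathcal M(\Gamma)$ there is $\nu\in\mathcal M(\Gamma')$ with the same support as $\mu$ and $\|\mu-\nu\|\le4^{5-n}$.*

In part (ii), a single coin tossed in $\Gamma'$ can refute $\Gamma$ in a number of plays that does not grow with $n$. Refuting $\Gamma'$ by play of $\Gamma$ takes at least on the order of $4^n$ plays, whatever the profile.

## 8 Discussion

Absent-mindedness must be excluded. Consider two forms, each with a single information set at which a coin shows heads with probability $p=1-q$. In the first the coin is tossed twice, which gives $(p^2,pq,qp,q^2)$. In the second it is tossed until a head appears, at most three times, which gives $(p,qp,q^2p,q^3)$. The supports agree, but only the first form generates the uniform distribution.

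The results describe what the most informative play reveals. Actual players may not adopt a revealing profile, and we do not treat hidden moves or strategies that vary across plays. The level of each test, however, holds against every stationary profile of the hypothesized form.

Two quantitative questions remain open. We have not found the exact constant in Proposition 1(c). In the one-sided problem we have determined the order of the total variation gap, but not the order of the required sample size.

## 9 Conclusions

For finite forms without absent-mindedness, knowing which sets of outcomes can be the support of play is enough to know every distribution that play can generate. Inequivalent forms are also a definite distance apart. For ordered forms, the least possible distance is set by the width of the information sets and not by the size of the game.

## A Binomial tails

We use two standard Chernoff bounds (Mitzenmacher and Upfal, 2005, Chapter 4). Let $N$ be binomial. If its mean is at most $m$, then $\Pr(N\ge2m)\le e^{-m/3}$. If its mean is at least $m$, then $\Pr(N\le m/2)\le e^{-m/8}$.

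## B Proofs

### B.1 Lemma 1

If $\nu=\mu_\theta$, then $\nu(xa)=\nu(x)\theta_X(a)$, which gives (1). Conversely, (1) says that the matrix $(\nu(xa))_{x\in X,\,a\in A_X}$ has rank at most one. Its rows therefore equal $\nu(x)\theta_X$ for some distribution $\theta_X$. Multiplying along paths gives $\nu=\mu_\theta$. ∎

### B.2 Lemma 2

(i) Let $S=\operatorname{supp}\mu_\theta$. A node meets $S$ exactly when it has positive probability. So if $x\in X$ meets $S$, then $xa$ meets $S$ exactly when $\theta_X(a)>0$. This proves necessity and the second sentence. Conversely, given the condition, let $\theta_X$ be uniform on $A_X(S)$ whenever $X$ meets $S$. By induction from the root, the nodes of positive probability are those that meet $S$.

(ii) Take $z\in S\setminus R$. Let $x\in X$ be the last node on its path that meets $R$, and let $a$ be its action there. By (i), $a\notin A_X(R)$. Since $a\in A_X(S)$, the term of $X$ increases strictly from $R$ to $S$. No term decreases.

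(iii) Let $S=\operatorname{supp}\mu_\theta$. Among pairs $(X,a)$ with $a\in A_X(S)$ and $|A_X(S)|\ge2$, choose one that minimizes $|X_a\cap S|$. Move the probability of $a$ to the other actions in $A_X(S)$. The new support is $R=S\setminus X_a$.

Let $Y$ be any information set with $|A_Y(S)|\ge2$. If $Y\cap S\subseteq X_a$, then $|Y_b\cap S|<|X_a\cap S|$ for $b\in A_Y(S)$, contrary to our choice. So $Y$ meets $R$. By (i), the term of $X$ falls by one and every other term is unchanged.

(iv) Let $S=\operatorname{supp}\mu_\theta$. At each $X$ that meets $U$, play uniformly on $A_X(U)$. At every other $X$, play one action from $\operatorname{supp}\theta_X$. The resulting support has the required properties. ∎

### B.3 Lemma 3

For an event $E$, let $c(E)$ be the number of pairs $(X,a)$ with $X_a=E$, minus the number of information sets $X$ with $X=E$. Then
$$\rho(U)=\sum_{E:\,E\cap U\ne\emptyset}c(E),\qquad\text{so}\qquad\rho(Z)-\rho(Z\setminus U)=\sum_{E\subseteq U}c(E).$$
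By induction on $|U|$, the function $\rho$ determines $c$.

For a strictly positive distribution $\nu$, define
$$\Phi(\nu)(z)=\prod_{E\ni z}\nu(E)^{c(E)}=\prod_{(X,a):\,z\in X_a}\frac{\nu(X_a)}{\nu(X)}.$$
The last expression shows that $\Phi(\nu)\in\mathcal M(\Gamma)$. If $\nu=\mu_\theta$, then $\nu(X_a)=\theta_X(a)\nu(X)$, so $\Phi(\nu)=\nu$. Hence the strictly positive members of $\mathcal M(\Gamma)$ are the fixed points of $\Phi$, a map that depends only on $c$. Their closure is $\mathcal M(\Gamma)$. ∎

### B.4 Lemma 4

Consider the sets that are supports of exactly one form, each with its rank in that form. Let $d$ be the least such rank. Singletons are supports of both forms, so $d\ge1$. We may assume that $S$ is a support of $\Gamma$ but not of $\Gamma'$, with $\rho(S)=d$. Put $p=2^{-d}$.

*Step 1 (ranks below $d$ agree).* We claim that
$$\min\{\rho(U),\rho'(U)\}<d\quad\Longrightarrow\quad\rho(U)=\rho'(U).\tag{5}$$
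Let $R$ be a support of $\Gamma$ with $\rho(R)=k<d$. It is also a support of $\Gamma'$. If $\rho'(R)>k$, Lemma 2(iii) gives supports $R_0\subsetneq\dots\subsetneq R_k\subsetneq R$ of $\Gamma'$ with $\rho'(R_j)=j<d$. These are supports of $\Gamma$, so $\rho(R)>k$ by Lemma 2(ii), a contradiction. Thus $\rho'(R)\le\rho(R)$.

By Lemma 2(iv), applied inside the support $Z$, it follows that $\rho'(U)\le\rho(U)$ whenever $\rho(U)<d$. The same argument applies with the forms exchanged, which proves (5).

*Step 2 (the shape of $S$).* Call $(x,x',a)$ a *defect* if $x$ and $x'$ lie in one information set of $\Gamma'$, both $xa$ and $x'$ meet $S$, and $x'a$ does not. By Lemma 2(i) a defect exists.

Take any defect, any $z\in xa\cap S$ and any $z'\in x'\cap S$. No subset of $S$ containing both outcomes is a support of $\Gamma'$. Lemma 2(iv) and the minimality of $d$ therefore give $\rho(\{z,z'\})=d$.

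Call the $d$ information sets of $\Gamma$ at which $z$ and $z'$ conflict *coins*. Since $\rho(S)=d$, the set $A_X(S)$ has two elements at each coin and at most one elsewhere. In particular, the coins do not depend on the defect. At each coin, label the action of $z$ by 0 and that of $z'$ by 1. Let $\mu\in\mathcal M(\Gamma)$ be obtained by playing uniformly on $A_X(S)$ at each $X$ that meets $S$. It has support $S$, and an outcome in $S$ that passes through $j$ coins has probability $2^{-j}$.

For $y\in S$, the rank $\rho(\{y,z'\})$ is the number of coins at which $y$ takes action 0. For $y\in xa\cap S$ this rank is $d$, so $y=z$. Symmetrically, $z'$ is the only member of $x'\cap S$. Thus, for every defect,
$$xa\cap S\text{ and }x'\cap S\text{ are singletons, each of probability }p.\tag{6}$$
By (5), $\rho'(\{z,z'\})\ge d$. So $z$ has at least $d$ moves in both forms, and $d\le n$.

Fix a defect, and let $a'$ be the action of $z'$ at $x'$. All of (2) now holds, except possibly the bound on $\mu(xa')$.

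*Step 3 (almost all conflicts precede $x$).* Suppose that $z$ and $z'$ conflict at an information set $W$ of $\Gamma'$ that $z$ meets after $x$. Say that $z$ takes $b$ at the node $s$, and $z'$ takes $b'$ at the node $s'$. Since $s\subseteq xa$, we have $s\cap S=\{z\}$. Hence $(s',s,b')$ is a defect, and $s'b'\cap S=\{z'\}$ by (6).

If $s'b$ misses $S$, then $(s,s',b,b')$ satisfies (2) and the lemma is proved. Otherwise $s'$ is the last node on the path of $z'$ that meets $S\setminus\{z'\}$, and this determines $W$. We may therefore assume that there is at most one such $W$.

It follows that at least $d-2$ of the conflicts of $z$ and $z'$ in $\Gamma'$ occur strictly before $x$ on the path of $z$. Every member of $G=x\cap S$ has these same conflicts with $z'$. By (5),
$$\text{every }y\in G\text{ takes action }0\text{ at no fewer than }d-2\text{ coins.}\tag{7}$$
A member of $G$ other than $z$ also takes action 1 at some coin, so its probability is at most $2p$.

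*Step 4 ($G$ is small).* If $d\le3$, then $\mu(xa')\le1-2p\le6p$. So let $d\ge4$.

For a set $I$ of coins, let $z_I\in S$ be the outcome when the coins in $I$ show 1 and the others show 0. For $y\in S$, let $I(y)$ be the set of coins at which $y$ takes action 1. Then $y=z_{I(y)}$. Put $J=\bigcup_{y\in G}I(y)$.

For a coin $m$, let $S_m=\{y\in S:m\notin I(y)\}$. This is a support of $\Gamma$ of rank less than $d$. So it is also a support of $\Gamma'$, and its rank there is less than $d$ by (5).

Take a profile of $\Gamma'$ with support $S_m$, and alter it at the information sets preceding $x$ so that $x$ is reached surely. Since there is no absent-mindedness, play from $x$ onward is unchanged. Hence $R_m=G\cap S_m$, which contains $z$, is a support of $\Gamma'$. Its rank is less than $d$, so it is a support of $\Gamma$ as well.

Because $z\in R_m$, action 0 is used by $R_m$ at every coin. Applying Lemma 2(i) along the path of $z_I$ gives
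$$I\subseteq\bigcup_{y\in R_m}I(y)\quad\Longrightarrow\quad z_I\in R_m\subseteq G.\tag{8}$$

Let $i\in J$, say $i\in I(y)$ with $y\in G$. By (7) there is a coin $m\notin I(y)$, so (8) gives $z_{\{i\}}\in G$. Also $I(z_{\{i\}})=\{i\}$, because $z$ passes through coin $i$.

Now suppose that $J$ contains a three-element set $I$. Choose $m\notin I$. The outcomes $z_{\{i\}}$ with $i\in I$ lie in $R_m$, so $z_I\in G$ by (8). But $z_I$ takes action 0 at no more than $d-3$ coins, contrary to (7).

Thus $|J|\le2$ and $|G|\le4$. Therefore $\mu(xa')\le\mu(G\setminus\{z\})\le6p$. ∎

### B.5 Proposition 1

Clearly (a) implies (b) and (c).

Assume (b). By Lemma 2(ii) and (iii), the rank of a support $S$ is the largest $k$ for which there is a chain of supports $S_0\subsetneq\dots\subsetneq S_k=S$. By Lemma 2(iv), the rank of a nonempty event is the least rank of a support containing it. So $\rho=\rho'$, and Lemma 3 gives (a).

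Now suppose that (b) fails, and take the objects of Lemma 4. Let $\nu\in\mathcal M(\Gamma')$ and $\delta=\|\mu-\nu\|$, and suppose that $\delta<p$. The shortfalls of $\nu$ on $xa$ and $x'a'$ total at most $\delta$. So the left side of (1) is at least $p(p-\delta)$. Put $t=\nu(x'a)\le\delta$. The right side of (1) is at most $t(6p+\delta-t)\le6p\delta$. Hence $\delta\ge p/7$, and (c) fails.

For the test, let $N(\cdot)$ count occurrences in $T$ plays. Reject if
$$N(xa)\ge Tp/2,\quad N(x'a')\ge Tp/2,\quad N(xa')\le12Tp,\quad N(x'a)=0.$$
By Appendix A, under $\mu$ this fails with probability at most $2e^{-Tp/8}+e^{-2Tp}$. Under $\nu\in\mathcal M(\Gamma')$ there are three cases.

- If $\nu(xa)$ or $\nu(x'a')$ is at most $p/4$, rejection has probability at most $e^{-Tp/12}$.
- If $\nu(xa')\ge24p$, it has probability at most $e^{-3Tp}$.
- Otherwise (1) gives $\nu(x'a)\ge p/384$, and it has probability at most $e^{-Tp/384}$. ∎

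### B.6 Proposition 2

Call a triple of disjoint events *valid* for a form if all distributions of that form satisfy (4). Call two forms *$w$-separated* if one generates a $w$-coin distribution satisfying (3) for a triple that is valid for the other. This property depends only on the two sets of distributions.

*Clashes.* If $x\ne x'$ lie in one information set and $a\ne a'$, then $(xa,\ x'a',\ xa'\cup x'a)$ is valid. This follows from (1) and the inequality of arithmetic and geometric means. Suppose that the other form generates a $w$-coin distribution that reaches each of $x$ and $x'$ with probability at least $2^{-w}$, and surely plays $a$ at $x$ and $a'$ at $x'$. Then the forms are $w$-separated. We call this a *clash*.

*Restrictions.* For a box $K=\prod_kK_k\subseteq Z$, let $\Gamma|K$ be obtained by deleting the actions outside each $K_k$. Then $\mathcal M(\Gamma|K)\subseteq\mathcal M(\Gamma)$. Moreover,
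$$(E,F,Q)\text{ valid for }\Gamma|K\quad\Longrightarrow\quad(E,F,Q\cup K^c)\text{ valid for }\Gamma.\tag{9}$$
To see this, take $\nu\in\mathcal M(\Gamma)$, and at each information set move the probability of deleted actions to a retained action. The result $\nu^K\in\mathcal M(\Gamma|K)$ satisfies $\nu^K\ge\nu$ at every point of $K$. Hence
$$\nu(Q\cup K^c)=1-\nu(K\setminus Q)\ge\nu^K(Q)\ge2\sqrt{\nu^K(E)\nu^K(F)}\ge2\sqrt{\nu(E)\nu(F)}.$$
So if the restrictions of two forms to a box are $w$-separated, the forms themselves are too.

*The induction.* We show, by induction on the number of active players, that forms of width at most $w$ that are not $w$-separated are equivalent. Inactive players can be deleted, and the case of at most one player is trivial.

Let $\Gamma$ and $\Gamma'$ be such a pair. By (9) and the induction hypothesis, $\Gamma|K\sim\Gamma'|K$ whenever $K$ makes some player inactive and both restrictions have width at most $w$.

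Let $v$ be the last mover in $\Gamma'$. Changing the strategy of $v$ in $\Gamma'$ does not change the joint law of the other actions. Suppose that $v$ is not last in $\Gamma$, and let $u$ move immediately after $v$ there. We use the following notation.

- The letters $h,h'$ denote histories of $v$ in $\Gamma$. The letters $a,a',c$ denote actions of $v$, and $b,b',\beta$ denote actions of $u$.
- The players after $u$ in $\Gamma$ always play a fixed action profile $r$.
- We write $h\equiv_vh'$ and $(h,a)\equiv_u(h',a')$ for membership in a common information set of $\Gamma$.
- We write $(h,b)\equiv'(h',b')$ if $(h,b,r)$ and $(h',b',r)$ lie in one information set of $v$ in $\Gamma'$.

Call $h\ne h'$ *close* if they differ in at most $w$ coordinates. For a close pair, let $\lambda$ be the law under which each predecessor of $v$ chooses independently and uniformly among her actions in $h$ and $h'$. Then $\lambda(h)=\lambda(h')\ge2^{-w}$.

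Given also $c$, let $K$ be the box that confines those predecessors to these actions, confines $v$ to $c$, leaves $u$ free, and confines later players to $r$. It has at most $w+1$ active players, and $v$ is inactive. Hence
$$\mathcal M(\Gamma|K)=\mathcal M(\Gamma'|K).\tag{10}$$
Below, a strategy specified at two histories is completed using only the actions specified. All the distributions used in clashes are then $w$-coin distributions.

*Step 1: if $(h,a)\equiv_u(h',a')$, then $(h,c)\equiv_u(h',c)$ for all $c$.*

By Definition 1 it suffices to treat the case in which $(h,a)$ and $(h',a')$ differ in at most $w$ coordinates and $h\neq h'$. Suppose that $(h,c)\not\equiv_u(h',c)$. In $\Gamma$, let the predecessors play $\lambda$, let $v$ play $c$, and let $u$ play $b$ at $(h,c)$ and $b'\ne b$ at $(h',c)$. By (10), $\Gamma'$ generates this distribution.

In $\Gamma'$, now let $v$ choose uniformly from $\{a,a'\}$ at every information set. Then $(h,a)$ and $(h',a')$ each have probability at least $2^{-w}$, and $u$ plays $b$ with the first and $b'$ with the second. This is a clash with $\Gamma$, so the claim holds.

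Write $h\approx h'$ if $(h,c)\equiv_u(h',c)$ for some $c$, or equivalently for all $c$. By Step 1,
$$(h,a)\equiv_u(h',a')\iff h\approx h'\ \text{ and }\ (h,a)\equiv_u(h,a').\tag{11}$$
Projecting the chains of Definition 1 shows that each $\approx$-class is connected by close pairs. Call $h$ *exposed* if $(h,a)\not\equiv_u(h,a')$ for some $a,a'$. This property is constant on $\approx$-classes.

*Step 2: if $h$ is exposed, then $(h,b)\not\equiv'(h,b')$ for all $b\ne b'$, and $(h,a)\not\equiv_u(h,a')$ for all $a\ne a'$.*

Consider the uniform distribution on the two outcomes $(h,a,b,r)$ and $(h,a',b',r)$. Since $h$ is exposed, $\Gamma$ generates it for some $a\ne a'$ and all $b\ne b'$. There is no clash with $\Gamma'$, which proves the first assertion.

It follows that $\Gamma'$ generates this distribution for all $a\ne a'$: player $u$ randomizes and $v$ responds. There is no clash with $\Gamma$, which proves the second assertion.

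*Step 3: if $h$ is exposed and $h\approx h'$, then $h\equiv_vh'$.*

It suffices to treat a close pair. Suppose that $h\not\equiv_vh'$, and choose $a\ne a'$ and $b\ne b'$. By Step 2 and (11), $(h,a)\not\equiv_u(h',a')$. So $\Gamma$ generates a $w$-coin distribution $\mu$ in which the predecessors play $\lambda$, and $(v,u)$ play $(a,b)$ after $h$ and $(a',b')$ after $h'$.

Fix $c$. Since $(h,c)\equiv_u(h',c)$, the events
$$E=\{(h,c,b,r)\},\quad F=\{(h',c,b',r)\},\quad Q=\{(h,c,b',r),(h',c,b,r)\}$$
form a valid triple for $\Gamma|K$. By (10) and (9), $(E,F,Q\cup K^c)$ is valid for $\Gamma'$.

Let $\pi:Z\to Z$ reset the action of $v$ to $c$. Because $v$ is last in $\Gamma'$, the image under $\pi$ of a member of $\mathcal M(\Gamma')$ lies in $\mathcal M(\Gamma')$. So the preimages under $\pi$ of $E$, $F$ and $Q\cup K^c$ also form a valid triple for $\Gamma'$. Under $\mu$ these preimages have probabilities $\lambda(h)$, $\lambda(h')$ and $0$. The forms are therefore $w$-separated, a contradiction.

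*Step 4: if $h$ is exposed and $h\equiv_vh'$, then $h\approx h'$.*

It suffices to treat a close pair, because the conclusion makes $h'$ exposed and so propagates along a chain. Suppose that $h\not\approx h'$, and fix $b'$ and $c$. By Step 2 the histories $(h,\beta)$, for $\beta\in A_u$, lie in distinct $\equiv'$-classes. So some $\beta$ satisfies $(h,\beta)\not\equiv'(h',b')$.

In $\Gamma$, let the predecessors play $\lambda$, let $v$ play $c$, and let $u$ play $\beta$ at $(h,c)$ and $b'$ at $(h',c)$. By (10), $\Gamma'$ generates this distribution. In $\Gamma'$, now let $v$ play $a$ at $(h,\beta,r)$ and $a'\ne a$ at $(h',b',r)$. This clashes with $h\equiv_vh'$.

*Step 5 (interchange).* By Steps 3 and 4, the exposed histories form a union of information sets $X$ of $v$, each of which is also an $\approx$-class. By Step 2, after such an $X$ the information sets of $u$ are the sets $X\times\{a\}$. Her other information sets are the sets $C\times A_v$, where $C$ is an unexposed $\approx$-class.

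Form $\Gamma^*$ by letting $u$ move just before $v$. The information sets of $u$ are the $\approx$-classes. Those of $v$ are $X\times\{b\}$ for exposed $X$, and $X\times A_u$ for unexposed $X$. The information of the other players is unchanged.

The two forms allow the same conditional laws of the actions of $(v,u)$ given $h$. On each exposed $X$, both allow one arbitrary joint law. At unexposed $h$, both allow the product of a law that depends on the $\equiv_v$-class of $h$ and a law that depends on its $\approx$-class. Hence $\Gamma^*\sim\Gamma$.

The form $\Gamma^*$ has width at most $w$, and it is not $w$-separated from $\Gamma'$. Repeating Steps 1–5, we may assume that $v$ is last in both forms.

*Step 6 (removing $v$).* Suppose that the two information partitions of $v$ differ. By Definition 1, some close pair of histories lies in one information set of one form and in different information sets of the other. Playing $\lambda$ in the latter form, with different actions of $v$ at the two histories, gives a clash. So the partitions agree.

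The restrictions that fix the action of $v$ have width at most $w$, so they are equivalent. Thus the two forms allow the same laws for the other players' actions, and the same strategies for $v$. Hence $\Gamma\sim\Gamma'$, which completes the induction.

*The statistical bounds.* Let $\mu$ satisfy (3) and let $\nu$ satisfy (4). If $\nu(E)\nu(F)=0$, then $D(\mu\|\nu)=\infty$ and the test never rejects under $\nu$. Otherwise put
$$t=\frac{\sqrt{\nu(E)}}{\sqrt{\nu(E)}+\sqrt{\nu(F)}}.$$
Let $\hat\nu$ equal $\nu/t$ on $E$, $\nu/(1-t)$ on $F$, zero on $Q$, and $\nu$ elsewhere. Its total mass is $1-\nu(Q)+2\sqrt{\nu(E)\nu(F)}\le1$. By Gibbs' inequality,
$$D(\mu\|\nu)\ge-\mu(E)\log_2t-\mu(F)\log_2(1-t)\ge-2^{-w}\log_2\big(t(1-t)\big)\ge2^{1-w}.$$

Put $k=2^{-w-1}T$. A sample on which the test rejects has $\nu$-probability at most $(t(1-t))^k\le4^{-k}$ times its $\hat\nu$-mass. So under $\nu$ the test rejects with probability at most $4^{-k}=2^{-2^{-w}T}$. By Appendix A, under $\mu$ it fails to reject with probability at most $2\exp(-2^{-w}T/8)$. ∎

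### B.7 Corollary 1

By Lemma 2, a two-element set is a support exactly when its rank is one. Necessity follows.

If the forms are inequivalent, apply Proposition 2 with $w=1$. The support of $\mu$ consists of two profiles that differ in at most three coordinates. By (3) and (4), it is not a support of the other form. Profiles that differ in just one coordinate have exactly one conflict in every ordered form, so these two differ in two or three coordinates. ∎

### B.8 Proposition 3

The first sentence is immediate from Section 3.2 and Lemma 1. Let $\xi\le\eta$ be the $\mu$-probabilities of the two confused histories. The first $w$ players randomize independently, so $\xi\eta\le4^{-w}$ and $\xi\le2^{-w}$. Using at both histories the strategy played at the likelier one gives $\nu\in\mathcal M(\Gamma'_w)$ with $\|\mu-\nu\|\le\xi$.

For relative entropy we may assume $\xi>0$. Use at both histories the probability-weighted average of the two strategies. The relative entropy is then $\xi+\eta$ times the mutual information between history and final action, given that one of the two histories occurs. It is therefore at most $(\xi+\eta)H(\xi/(\xi+\eta))$, where $H$ is binary entropy.

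A known inequality bounds this by $2\sqrt{\xi\eta}\le2^{1-w}$. To verify it, put $s=\sqrt{\xi/\eta}\le1$. The expression equals $\sqrt{\xi\eta}\,g(s)/\ln2$, where $g(s)=(s+s^{-1})\ln(1+s^2)-2s\ln s$. Since $\ln(1+s^2)\le s^2$,
$$g'(s)=(1-s^{-2})\ln(1+s^2)-2\ln s\ge s^2-1-\ln s^2\ge0.$$
So $g(s)\le g(1)=2\ln2$.

Finally, $T$ plays of $\mu$ and of the first $\nu$ above can be coupled so that they coincide with probability at least $(1-2^{-w})^T\ge4^{-2^{-w}T}$. The two error probabilities of any test sum to at least this number, which gives the bound on $T$. ∎

### B.9 Proposition 4

(i) By Lemma 1, some function $\psi(\mu)=\mu(xa)\mu(x'a')-\mu(xa')\mu(x'a)$ vanishes on $\mathcal M(\Gamma')$ but not on $\mathcal M(\Gamma)$. For each information set $X$ of $\Gamma$, the quantity $\psi(\mu_\theta)$ is a polynomial of degree at most two in $\theta_X$. Such a polynomial vanishes on a simplex if it vanishes at the vertices and at the midpoints of the edges.

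Treating one information set at a time, we find $\theta$ with $\psi(\mu_\theta)\ne0$ in which every $\theta_X$ is pure or a fair coin. All outcome probabilities are then multiples of $2^{-n}$, so $|\psi(\mu_\theta)|\ge4^{-n}$.

At any distribution, the partial derivatives of $\psi$ with respect to the outcome probabilities lie in an interval of length at most one. Hence $|\psi(\mu)-\psi(\nu)|\le\|\mu-\nu\|$, which proves (i).

(ii) Put $m=n-3\ge3$. In $\Gamma$, players $1,\dots,m$ move simultaneously and are followed by three players.

- Player $f$ sees only whether $1,\dots,m-1$ all chose 1.
- Player $g$ sees only the action of $m$.
- Player $c$ sees only whether $1,\dots,m$ all chose 0.

In $\Gamma'$, player $c$ moves first, then $f$ and $g$ move seeing only $c$, and the rest move with perfect information. Both forms have width one. The set $\mathcal M(\Gamma')$ consists of all distributions in which $a_f$ and $a_g$ are independent given $a_c$. It allows $a_1$ and $a_2$ to be correlated, so $\Gamma'\not\preceq\Gamma$.

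Take $\mu\in\mathcal M(\Gamma)$. Let $p_i$ be the probability that player $i\le m$ chooses 1, and put $\pi=\prod_i(1-p_i)$. Let $\phi_1$ be the strategy of $f$ when $1,\dots,m-1$ all chose 1, and $\phi_0$ her strategy otherwise. Let $\chi_j$ be the strategy of $g$ after action $j$ of player $m$. Let $\phi$ and $\chi$ be the laws of $a_f$ and $a_g$, which are independent.

Fix an action $\gamma$ of $c$. Suppose she plays it with probability $t$ after all zeros and $s$ otherwise. The $2\times2$ matrix of probabilities of $(a_f,a_g)$ jointly with $a_c=\gamma$ is
$$P=s\,\phi\chi^{\top}+(t-s)\pi\,\phi_0\chi_0^{\top}.$$
Its determinant is
$$\det P=s(t-s)\det(\phi_1,\phi_0)\det(\chi_1,\chi_0)\prod_{i=1}^mp_i(1-p_i).$$
This is not identically zero, so $\Gamma\not\preceq\Gamma'$.

Suppose that $\det P\ne0$. Then $s>0$, $\phi_0\ne\phi_1$, $\chi_0\ne\chi_1$, and every $p_i$ lies in $(0,1)$. Since $m\ge3$, each pair of information sets of $f$ and $g$ is reached with positive probability at a history other than all zeros. So $P$ is strictly positive.

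Define $\nu$ by making $a_f$ and $a_g$ independent given $a_c$. Keep the laws of $(a_c,a_f)$ and $(a_c,a_g)$, and keep the conditional law of the other actions given $(a_c,a_f,a_g)$. Each matrix $P$ is either unchanged or strictly positive before and after. So $\nu$ is well defined, lies in $\mathcal M(\Gamma')$, and has the same support as $\mu$.

Each entry of a changed matrix moves by $|\det P|/\mu(a_c=\gamma)$. Also $\mu(a_c=\gamma)\ge s(1-\pi)\ge sp_1$. So each move is at most $4^{1-m}$. There are two matrices of four entries each, and total variation is half the sum of the moves. Hence $\|\mu-\nu\|\le4\cdot4^{1-m}=4^{5-n}$. ∎
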